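# Ordered Rectangular Operators with ⊕ Operation: A Lax–Milgram Theorem over the Reals and a Counterexample over the Complex Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variational inclusions with ⊕ operation are studied under a rectangularity condition together with a separate range condition. We examine how far the range condition can be removed. On an $L^2$ space, rectangularity of a linear operator $T$ means that $\int|Tx||x|\ge\theta\|x\|^2$ for some $\theta>0$. We prove that every bounded operator with this property on a real $L^2$ space is invertible. It follows that every continuous, Gâteaux differentiable, rectangular self-mapping of such a space is bijective. In contrast, we construct a rectangular linear isometry of complex $L^2[0,1]$ whose range has infinite codimension. For real spaces, we deduce an existence result with an optimal constant for a set-valued inclusion governed by such a differentiable mapping.

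**Keywords:** conformal martingale; Hilbert lattice; inclusion; Lax–Milgram theorem; ⊕ operation

**MSC:** 47J22; 47B60; 60G44

## 1. Introduction

A resolvent method for a variational inclusion can start only when the underlying operator is known to be surjective. For continuous strongly monotone mappings, this follows from the theorems of Lax–Milgram [1] and Minty [2]. For other classes it is often included in the definition, and one may ask whether it could be proved instead.

In a Hilbert lattice, the ⊕ operation is $x\oplus y=|x-y|$. Li and co-authors [3,4] introduced it into the study of inclusions. Ahmad, Ali, Husain, Latif and Wen [5] treated an implicit set-valued inclusion by combining a range condition with *ordered rectangularity*. For a linear operator on $L^2(\mu)$, rectangularity reads

$$\int|Tx|\,|x|\,d\mu\ \ge\ \theta\|x\|^2 .$$

This is the Lax–Milgram hypothesis $|\int Tx\,\bar x\,d\mu|\ge\theta\|x\|^2$ with the modulus moved inside the integral.

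With the modulus outside, invertibility holds for both real and complex scalars, and Zarantonello [6] gave a nonlinear version. Saint Raymond [7] weakened the real linear hypothesis to $\inf_{\|x\|=1}(\langle Tx,x\rangle+\|Tx\|)>0$. Coordinatewise sign conditions lead to P-matrices and P-operators [8,9]. Recently, Brito, Lara and Yuan [10] obtained surjectivity from a radial sign condition and topological assumptions. All these hypotheses restrict the direction of $Tx$ relative to $x$. Rectangularity involves only $|Tx|$ and $|x|$, so it supplies no evident homotopy to the identity and no evident estimate for the adjoint. We know of no published surjectivity theorem for this class on non-atomic spaces.

In this paper, we show that the answer depends on the scalars.

- On every real $L^2$ space, bounded linear rectangular operators are invertible (Theorem 1). Equivalently, a bounded operator whose compressions to all subspaces $L^2(S)$ are uniformly bounded below is invertible. Bijectivity extends to continuous, Gâteaux differentiable, rectangular mappings (Theorem 2).
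- On complex $L^2[0,1]$, there is a rectangular linear isometry which is not onto (Theorem 4).

The main step in the real case is to recover a sign. We show that every set of finite positive measure contains a subset of positive measure on which $T$ or $-T$ is coercive. The counterexample uses conformal martingales and Burkholder's method of special functions [11]. The related inequalities in [12] compare the norms of two martingales, whereas we need one martingale to be large at the points where the other is large. We also apply Theorem 2 to the inclusion of [5] (Theorem 3).

## 2. Preliminaries

Let $(\Omega,\mu)$ be a measure space with $\mathcal H=L^2(\mu)\ne\{0\}$. Scalars are real unless stated otherwise. Every real Hilbert lattice has this form [13]. We write $L^2(S)$ for the subspace of functions vanishing outside $S$. Two elements are *comparable* if $x\le y$ or $y\le x$. The Hausdorff metric on the nonempty compact subsets of $\mathcal H$ is denoted by $\mathcal D$.

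The first two definitions apply to both real and complex scalars, with $x\oplus y=|x-y|$.

**Definition 1.** *A mapping $M:\mathcal H\to\mathcal H$ is $\theta$-rectangular, where $\theta>0$, if*

$$\langle M(x)\oplus M(y),\,x\oplus y\rangle\ge\theta\|x\oplus y\|^2\quad\text{for all }x,y\in\mathcal H .$$

*It is rectangular if this holds for some $\theta>0$.*

This is Definition 6(iii) of [5] for single-valued mappings, without the comparison requirement imposed there. The Cauchy–Schwarz inequality gives

$$\|M(x)-M(y)\|\ge\theta\|x-y\|. \tag{1}$$

**Definition 2.** *A band is a closed subspace $\mathcal B$ with $1_S\mathcal B\subset\mathcal B$ for all measurable $S$. Let $P_{\mathcal B}$ be its orthogonal projection, and let $T$ be a bounded linear operator.*

(i) *The compression of $T$ to $\mathcal B$ is $T_{\mathcal B}=P_{\mathcal B}T|_{\mathcal B}$.*

(ii) *The band $\mathcal B$ is solvable if $T_{\mathcal B}$ maps $\mathcal B$ onto $\mathcal B$.*

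(iii) *We put $m(T)=\inf\{\|1_{\{x\ne0\}}Tx\|:\|x\|=1\}$.*

If $f\in\mathcal B$ and $g\perp\mathcal B$, then $\int_Sf\bar g\,d\mu=0$ for every $S$, so $fg=0$ a.e. In particular, for $x\in\mathcal B$, the functions $Tx$ and $T_{\mathcal B}x$ agree on $\{x\neq0\}$. Hence

$$\|T_{\mathcal B}x\|\ge m(T)\|x\|\quad\text{for all }x\in\mathcal B, \tag{2}$$

and $m(T)$ is the best common lower bound for the compressions of $T$.

We use two known variational principles. In both, $f$ is a real-valued, lower semicontinuous function on a real Hilbert space, and $f$ is bounded below.

**Lemma 1** (Ekeland [14]). *For every $\varepsilon>0$, there is a point $x$ such that $f(y)\ge f(x)-\varepsilon\|y-x\|$ for all $y$.*

**Lemma 2** (Borwein–Preiss [15]; see [16, Chapter 1, Theorem 4.2]). *Suppose that $f(x_0)<\inf f+\varepsilon$ and $\rho>0$. Then there are $y,z$ with $\|z-x_0\|<\rho$ and $\|y-z\|<\rho$ such that $y$ minimizes $f+\varepsilon\rho^{-2}\|\cdot-z\|^2$.*

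We now establish the properties of rectangular operators needed for the main results.

**Proposition 1.** *Let $T$ be bounded and linear, with real or complex scalars, and let $m=m(T)$.*

(i) *If $T$ is $\theta$-rectangular, then $m\ge\theta$.*

(ii) *If $m>0$, then $T$ is $m^2/(5\|T\|)$-rectangular.*

(iii) *If $m>0$, then the closure of the union of an upward directed family of solvable bands is a solvable band.*

**Proof.** Part (i) follows from the Cauchy–Schwarz inequality on $\{x\ne0\}$.

For (ii), put $L=\|T\|$, $I=\int|x||Tx|\,d\mu$ and $S=\{|Tx|<L|x|\}$. Then $\|1_STx\|^2\le LI$ and $\|1_{\Omega\setminus S}x\|^2\le I/L$. Therefore

$$m\|1_Sx\|\le\|1_ST(1_Sx)\|\le\|1_STx\|+L\|1_{\Omega\setminus S}x\|\le2\sqrt{LI}.$$

Since $m\le L$, we obtain $\|x\|^2\le(4L/m^2+1/L)I\le5LI/m^2$.

Part (iii) is a standard limiting argument (compare [17]). The closure $\mathcal B$ of the union of the bands $\mathcal B_i$ is a band. By (2), each $T_{\mathcal B_i}$ has an inverse of norm at most $1/m$, and so does its adjoint. Thus

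$$\|P_{\mathcal B}T^*y\|\ge\|P_{\mathcal B_i}T^*y\|\ge m\|y\|\quad\text{for }y\in\mathcal B_i .$$

By density, $(T_{\mathcal B})^*$ is bounded below, so $T_{\mathcal B}$ has dense range. The range is closed by (2). □

The next proposition is the step that requires real scalars.

**Proposition 2.** *Let $T$ be a bounded linear $\theta$-rectangular operator on real $\mathcal H$. Let $0<\mu(S)<\infty$ and $\eta>0$. Then there are a set $S'\subset S$ of positive measure and a sign $\sigma\in\{-1,1\}$ such that*

$$\sigma\langle Tv,v\rangle+\frac1\theta\|1_{S\setminus S'}Tv\|^2\ge(\theta-\eta)\|v\|^2\quad\text{for all }v\in L^2(S'). \tag{3}$$

**Proof.** Put $\tau=\theta/2$ and define $\varphi:\mathbb R^2\to[0,\infty)$ by

$$\varphi(a,b)=\begin{cases}|ab|,&|b|\ge\tau|a|,\\[2pt] \tfrac12(\tau a^2+b^2/\tau),&|b|\le\tau|a|.\end{cases}$$

This function is continuous and homogeneous of degree two, and $\varphi(a,b)\ge|ab|$. It has two further properties.

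(a) For fixed $a$, the derivative $\partial_b\varphi$ is $b/\tau$ truncated to $[-|a|,|a|]$. Hence it is $1/\tau$-Lipschitz in $b$.

(b) On each half-plane $a>0$ and $a<0$, the function $\varphi$ consists of three quadratic pieces whose gradients agree on the rays $|b|=\tau|a|$. Hence $\nabla\varphi$ is Lipschitz on each half-plane.

For $x\in L^2(S)$, let

$$\Phi(x)=\int_S\varphi(x,Tx)\,d\mu,\qquad \gamma=\inf\{\Phi(x):x\in L^2(S),\ \|x\|=1\}.$$

Rectangularity gives $\gamma\ge\theta$. The function $f=\Phi-\gamma\|\cdot\|^2$ is finite and nonnegative on $L^2(S)$. It is lower semicontinuous by Fatou's lemma.

Choose a unit vector $x_0$ with $f(x_0)<\eta/4$. Apply Lemma 2 with $\varepsilon=\eta/4$ and $\rho=1/2$. We obtain a minimizer $y$ of $f+\eta\|\cdot-z\|^2$ with $\|y-x_0\|<1$, so $y\ne0$. For $v\in L^2(S)$ and $t>0$, put

$$\Delta_t=\frac{\varphi(y+tv,Ty+tTv)+\varphi(y-tv,Ty-tTv)-2\varphi(y,Ty)}{2t^2}.$$

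Comparing the minimum at $y$ with the values at $y+tv$ and $y-tv$ gives

$$\int_S\Delta_t\,d\mu\ge(\gamma-\eta)\|v\|^2\ge(\theta-\eta)\|v\|^2. \tag{4}$$

Since $\int|y||Ty|\,d\mu\ge\theta\|y\|^2>\tau\|y\|^2$, there is a sign $\sigma$ for which

$$S'=\{\omega\in S:\ \sigma\,y(\omega)\,(Ty)(\omega)>\tau\,y(\omega)^2\}$$

has positive measure. Note that $y\ne0$ on $S'$. Let $v\in L^2(S')$ satisfy $|v|\le N|y|$ for some $N>0$. Such functions are dense in $L^2(S')$.

On $S\setminus S'$ we have $v=0$, so (a) gives

$$\Delta_t\le\frac{(Tv)^2}{2\tau}=\frac{(Tv)^2}{\theta}.$$

At each point of $S'$, we have $\varphi(a,b)=\sigma ab$ in a neighborhood of $(y,Ty)$. Hence $\Delta_t\to\sigma\,v\,Tv$ pointwise on $S'$ as $t\to0$. For $t<1/N$, the functions $y\pm tv$ have the same sign as $y$ on $S'$. By (b), we then have $|\Delta_t|\le c\,(v^2+(Tv)^2)$ on $S'$, where $c$ depends only on $\tau$.

Dominated convergence in (4) proves (3) for these $v$. The general case follows by density. □

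The error term in (3) can be made arbitrarily small by repeating the construction.

**Proposition 3.** *Let $T$ be a bounded linear $\theta$-rectangular operator on real $\mathcal H$. Let $0<\mu(S)<\infty$ and $0<\kappa<\theta$. Then there are a set $S'\subset S$ of positive measure and a sign $\sigma$ such that*

$$\sigma\langle Tv,v\rangle\ge\kappa\|v\|^2\quad\text{for all }v\in L^2(S'). \tag{5}$$

*In particular, the band $L^2(S')$ is solvable.*

**Proof.** Put $\eta=(\theta-\kappa)/2$ and choose an integer $k\ge\|T\|^2/(\theta\eta)$. Applying Proposition 2 repeatedly gives sets

$$S=S_0\supset S_1\supset\dots\supset S_{2k}$$

of positive measure and signs $\sigma_1,\dots,\sigma_{2k}$. For every $v\in L^2(S_{2k})$ and every $j$,

$$\sigma_j\langle Tv,v\rangle+\frac1\theta\|1_{S_{j-1}\setminus S_j}Tv\|^2\ge(\theta-\eta)\|v\|^2 .$$

Average this inequality over $k$ indices with a common sign $\sigma$. The sets $S_{j-1}\setminus S_j$ are disjoint, so

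$$\sigma\langle Tv,v\rangle\ge\Big(\theta-\eta-\frac{\|T\|^2}{k\theta}\Big)\|v\|^2\ge\kappa\|v\|^2 .$$

Take $S'=S_{2k}$. Solvability follows from the Lax–Milgram theorem. □

The following example shows that the signs in (5) need not combine into a global monotonicity property.

**Example 1.** Let $T(a,b)=(a+2b,\,2a+b)$ on $L^2[0,1]\times L^2[0,1]$, with the coordinatewise order. For real numbers $a,b$,

$$|a||a+2b|+|b||2a+b|\ge\tfrac35(a^2+b^2).$$

This is clear if $ab\ge0$. Otherwise, by symmetry, we may take $(a,b)=(1,-t)$ with $0<t\le1$. The left side is then $1-t^2$ for $t\le\frac12$ and $4t-1-t^2$ for $t\ge\frac12$, and the inequality follows.

Hence $T$ is $\frac35$-rectangular. Its matrix has positive diagonal and negative determinant. Therefore no change of signs of the rows makes it monotone or a P-matrix.

## 3. Formulation of the Problem and Existence of Solutions

In this section, $\mathcal H$ is real. Let $A_1,A_2,A_3$ be set-valued mappings on $\mathcal H$ with nonempty compact values. Let $G:\mathcal H^3\to\mathcal H$ and $M:\mathcal H\to\mathcal H$. For single-valued $M$, the problem of [5] is as follows.

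Find $x\in\mathcal H$ and $w_i\in A_i(x)$, $i=1,2,3$, such that

$$G(w_1,w_2,w_3)\oplus M(x)=0. \tag{6}$$

Equation (6) says that $M(x)=G(w_1,w_2,w_3)$. Solvability for all constant $G$ is thus the same as surjectivity of $M$, which we treat first.

**Theorem 1.** *Every bounded linear $\theta$-rectangular operator $T$ on a real space $L^2(\mu)$ is invertible, and $\|T^{-1}\|\le1/\theta$. Consequently, every bounded linear operator on this space with $m(T)>0$ is invertible.*

**Proof.** The zero band is solvable. By Proposition 1(i), (iii) and Zorn's lemma, there is a maximal solvable band $\mathcal B$.

Suppose that $\mathcal B\ne\mathcal H$. Choose $g\ne0$ orthogonal to $\mathcal B$, and choose $\delta>0$ such that $S=\{|g|>\delta\}$ has positive measure. Then $\mu(S)<\infty$, and every element of $\mathcal B$ vanishes on $S$.

By (2), $T_{\mathcal B}$ has a bounded inverse. For $v\in L^2(S)$, define

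$$Ev=v-T_{\mathcal B}^{-1}P_{\mathcal B}Tv,\qquad Rv=1_S\,TEv .$$

The Schur complement $R$ is a bounded operator on $L^2(S)$. We have $Ev-v\in\mathcal B$ and $TEv\perp\mathcal B$. Hence $TEv$ vanishes wherever $Ev-v\ne0$. Since $v$ and $Ev-v$ have disjoint supports,

$$\|1_{\{v\ne0\}}Rv\|=\|1_{\{Ev\ne0\}}TEv\|\ge\theta\|Ev\|\ge\theta\|v\|.$$

Thus $m(R)\ge\theta$, and $R$ is rectangular by Proposition 1(ii). Proposition 3, applied to $R$, gives a set $S'\subset S$ of positive measure such that $v\mapsto1_{S'}Rv$ maps $L^2(S')$ onto itself.

Let $f\in\mathcal B$ and $h\in L^2(S')$. Put $u=T_{\mathcal B}^{-1}f$, and choose $v\in L^2(S')$ with $1_{S'}Rv=h-1_{S'}Tu$. Then $x=u+Ev$ belongs to $\mathcal B+L^2(S')$ and satisfies

$$P_{\mathcal B}Tx=f,\qquad 1_{S'}Tx=h .$$

So the band $\mathcal B+L^2(S')$ is solvable, which contradicts maximality. Therefore $T$ is onto, and (1) gives the bound on its inverse. The last assertion follows from Proposition 1(ii). □

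We pass to nonlinear mappings by a known argument of Ekeland [18]. Gâteaux derivatives are understood to be bounded linear operators.

**Theorem 2.** *Let $\mathcal H$ be real, and let $M:\mathcal H\to\mathcal H$ be continuous, Gâteaux differentiable at every point, and $\theta$-rectangular.*

(i) *The mapping $M$ is bijective, and $M^{-1}$ is $1/\theta$-Lipschitz.*

(ii) *If $K:\mathcal H\to\mathcal H$ is $\beta$-Lipschitz and $\lambda\theta>\beta$, then $J=(\lambda M-K)^{-1}$ is single-valued, defined on all of $\mathcal H$, and $1/(\lambda\theta-\beta)$-Lipschitz.*

**Proof.** Apply Definition 1 to $x+th$ and $x$, divide by $t^2$, and let $t\to0$. This shows that each $M'(x)$ is $\theta$-rectangular. By Theorem 1, it is invertible, with $\|M'(x)^{-1}\|\le1/\theta$.

Fix $b\in\mathcal H$ and let $f(x)=\|M(x)-b\|$. Take the point $x$ given by Lemma 1 with $\varepsilon=\theta/2$. Put $h=M'(x)^{-1}(b-M(x))$, so that $\|h\|\le f(x)/\theta$. As $t\downarrow0$,

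$$(1-t)f(x)+o(t)=f(x+th)\ge f(x)-\tfrac t2f(x).$$

Hence $f(x)=0$. Together with (1), this proves (i).

The equation $\lambda M(x)-K(x)=b$ is the fixed point equation of the contraction $x\mapsto M^{-1}((b+K(x))/\lambda)$. It therefore has exactly one solution. The Lipschitz bound in (ii) follows from (1). □

**Remark 1.** The resolvent in [5] is $[K\oplus\lambda M]^{-1}$, where $K$ is a composition of two mappings. Under the assumptions of Theorem 2(ii), the range of $K\oplus\lambda M=|\lambda M-K|$ is exactly the positive cone, and

$$[K\oplus\lambda M]^{-1}(z)=\{J(g):|g|=z\}\quad\text{for }z\ge0 .$$

Thus the range condition in [5, Definition 10] cannot hold as written, and this inverse is multivalued at every nonzero $z\ge0$. The proof of single-valuedness in [5] treats ⊕ as associative, but $(1\oplus2)\oplus3=2$ and $1\oplus(2\oplus3)=0$. The mapping $J$ has the intended properties, with the same Lipschitz constant and no range assumption.

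**Remark 2.** Theorem 1 of [5] also assumes that $|v_x-v_y|=\alpha|x-y|$ for all $v_x\in M(x)$ and $v_y\in M(y)$. On $\mathcal H$, this makes $M$ a single-valued similarity, and hence affine. So our continuity and differentiability assumptions are weaker than that hypothesis.

By Theorem 2(i), problem (6) is equivalent to $x=M^{-1}G(w_1,w_2,w_3)$. This suggests Nadler's iteration [19].

**Iterative Algorithm 1.** *Choose $x_0\in\mathcal H$ and $w_{i,0}\in A_i(x_0)$. For $n\ge0$, put*

$$x_{n+1}=M^{-1}G(w_{1,n},w_{2,n},w_{3,n}),$$

*and let $w_{i,n+1}$ be a point of $A_i(x_{n+1})$ nearest to $w_{i,n}$.*

As in [5, Definition 8], we impose the Lipschitz condition on $A_i$ only for comparable pairs.

**Theorem 3.** *Let $\mathcal H$ and $M$ be as in Theorem 2. Suppose that*

$$\|G(w_1,w_2,w_3)-G(w_1',w_2',w_3')\|\le\sum_{i=1}^3\beta_i\|w_i-w_i'\|$$

*for all arguments, and that $\mathcal D(A_i(x),A_i(y))\le\lambda_i\|x-y\|$ whenever $x$ and $y$ are comparable. If*

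$$L:=\beta_1\lambda_1+\beta_2\lambda_2+\beta_3\lambda_3<\theta/\sqrt2, \tag{7}$$

*then the sequences of Algorithm 1 converge strongly to a solution of (6). If $L=\theta/\sqrt2$, a solution need not exist.*

**Proof.** The element $x\wedge y$ is comparable with both $x$ and $y$. Hence, for arbitrary $x,y$,

$$\mathcal D(A_i(x),A_i(y))\le\lambda_i\big(\|(x-y)^+\|+\|(x-y)^-\|\big)\le\sqrt2\,\lambda_i\|x-y\|.$$

Writing $d_n=\|x_{n+1}-x_n\|$, we get

$$\|w_{i,n+1}-w_{i,n}\|\le\sqrt2\,\lambda_id_n,\qquad d_{n+1}\le\frac{\sqrt2L}{\theta}\,d_n .$$

By (7), there are limits $x_n\to x$ and $w_{i,n}\to w_i$. We have $w_i\in A_i(x)$, because

$$\operatorname{dist}(w_i,A_i(x))\le\|w_i-w_{i,n}\|+\sqrt2\,\lambda_i\|x_n-x\|\to0 .$$

Continuity of $M$ and $G$ gives (6).

For the last assertion, take $\mathcal H=\mathbb R^2$, $e=(1,-1)/\sqrt2$, $A_2=A_3\equiv\{0\}$, and

$$M(x)=\theta x,\qquad G(w_1,w_2,w_3)=\tfrac12w_1,\qquad A_1(x)=\{2\theta(\langle x,e\rangle+1)e\}.$$

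For comparable $x,y$, we have $|\langle x-y,e\rangle|\le\|x-y\|/\sqrt2$. So we may take $\beta_1=\frac12$, $\lambda_1=\sqrt2\,\theta$ and $\lambda_2=\lambda_3=0$, which gives $L=\theta/\sqrt2$. Problem (6) becomes $x=(\langle x,e\rangle+1)e$. Taking the inner product with $e$ shows that it has no solution. □

## 4. Non-Existence of Solutions for Complex Scalars

We now show that Theorems 1 and 2 fail for complex scalars, even for linear isometries.

**Theorem 4.** *There is a complex-linear isometry $V$ of $L^2([0,1];\mathbb C)$ into itself with the following properties.*

(i) *The range of $V$ has infinite codimension.*

(ii) *The operator $V$ is $10^{-3}$-rectangular.*

(iii) *For every $x$,*

$$\int_{\{x\ne0\}}|x|^2\log\frac{|Vx|}{|x|}\ \ge\ -15\|x\|^2 .$$

(iv) *If $K$ is $\beta$-Lipschitz and $\lambda>\beta$, then $\lambda V-K$ is not onto.*

**Proof.** *Construction.* Let $b^1,b^2,\dots$ be independent real Brownian motions on the time interval $[0,1]$, defined on their canonical probability space $\Omega$. This is a standard non-atomic probability space, so it is isomorphic to $[0,1]$ modulo null sets. It suffices to construct $V$ on $L^2(\Omega;\mathbb C)$.

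The Itô representation theorem [20, Chapter V] extends by density to countably many Brownian motions. Thus every $x$ has a unique representation

$$x=c+\sum_k\int_0^1a_k\,db^k,$$

where $c\in\mathbb C$ and the $a_k$ are complex predictable processes. With $q=\sum_k|a_k|^2$, we have $\|x\|^2=|c|^2+\mathbb E\int_0^1q\,dt$. Put

$$Z^k=\frac{b^{2k-1}+i\,b^{2k}}{\sqrt2},\qquad Vx=c+\sum_k\int_0^1a_k\,dZ^k .$$

Then $V$ is a complex-linear isometry. The bilinear covariations $[Z^j,Z^k]$ vanish for all $j,k$, including $j=k$. Hence $\mathbb E[(Vx)Z_1^k]=0$. So the orthonormal functions $\overline{Z_1^k}$ are orthogonal to the range of $V$, which proves (i).

*The radial processes.* Let $\|x\|=1$, and let $X_t,W_t$ be the continuous martingales with terminal values $x,Vx$. For $\varepsilon>0$, put

$$r=(|X|^2+\varepsilon^2)^{1/2},\qquad s=(|W|^2+\varepsilon^2)^{1/2},\qquad u=r/s .$$

Itô's formula gives

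$$dr=\frac{\operatorname{Re}(\bar X\,dX)}r+\frac{q-q_{11}}{2r}\,dt,\qquad ds=\frac{\operatorname{Re}(\bar W\,dW)}s+\frac{q-q_{22}}{2s}\,dt,$$

where $d[r,r]=q_{11}\,dt$ and $d[s,s]=q_{22}\,dt$. Write also $d[r,s]=q_{12}\,dt$. For $\zeta\in\mathbb C$, the process $\operatorname{Re}(\zeta Z^k)$ has variance $|\zeta|^2/2$ per unit time. Therefore

$$0\le q_{11}\le q,\qquad q_{22}=\frac{|W|^2}{2s^2}\,q\le\frac q2,\qquad |q_{12}|\le\sqrt{q_{11}q_{22}}\le\frac q{\sqrt2}. \tag{8}$$

*A special function.* For a smooth function $U$ on $(0,\infty)^2$, the drift of $U(r,s)$ is

$$\mathcal LU=\frac{q-q_{11}}{2r}U_r+\frac{q-q_{22}}{2s}U_s+\frac{q_{11}}2U_{rr}+q_{12}U_{rs}+\frac{q_{22}}2U_{ss}.$$

Using (8), we obtain

$$\mathcal L(rs)=\frac{q-q_{11}}{2u}+\frac{q-q_{22}}2\,u+q_{12}\ \ge\ q\Big(\frac u4-\frac1{\sqrt2}\Big)$$

and

$$\begin{aligned}\mathcal L\Big(r^2\log\frac sr\Big)&=-q\log u-\frac q2-q_{11}+\Big(\frac q2-q_{22}\Big)u^2+2q_{12}u\\ &\ge q\Big(-\log u-\frac32-\sqrt2\,u\Big).\end{aligned}$$

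Take

$$U(r,s)=r^2\log\frac sr+8rs .$$

Since $(2-\sqrt2)u-\log u\ge\frac u2-\log u\ge1-\log2$, we get

$$\mathcal LU\ge q\Big(1-\log2-\frac32-4\sqrt2\Big)\ge-6.86\,q. \tag{9}$$

*Passage to the limit.* We have $r_0=s_0$, so $U(r_0,s_0)\ge0$. Let $\tau_n\uparrow1$ be stopping times that localize the martingale part of $U(r,s)$. By (9),

$$\mathbb E\,U(r_{\tau_n},s_{\tau_n})\ge-6.86 .$$

Moreover,

$$U(r,s)\le9rs\le\tfrac92\Big(\sup_t|X_t|^2+\sup_t|W_t|^2+2\varepsilon^2\Big),$$

and the right side is integrable by Doob's inequality. Apply the reverse Fatou lemma, first as $n\to\infty$ and then as $\varepsilon\to0$. On $\{x=0\}$, the function $U(r_1,s_1)$ tends to zero. We obtain

$$\Lambda+8I\ge-6.86, \tag{10}$$

where

$$\Lambda=\mathbb E\Big[1_{\{x\ne0\}}|x|^2\log\frac{|Vx|}{|x|}\Big],\qquad I=\mathbb E\big[|x||Vx|\big].$$

Since $I\le1$, inequality (10) proves (iii).

Jensen's inequality for the probability measure $|x|^2d\mathbb P$ gives $\Lambda\le\log I$. If $I\le10^{-3}$, then

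$$\Lambda+8I\le-\log1000+0.008<-6.89,$$

which contradicts (10). This proves (ii).

Finally, let $g\ne0$ be orthogonal to the range of $V$. If $\lambda Vx-K(x)=g-K(0)$, then

$$\lambda^2\|x\|^2+\|g\|^2=\|K(x)-K(0)\|^2\le\beta^2\|x\|^2,$$

which is impossible. This proves (iv). □

In particular, problem (6) with $M=V$ and $G\equiv g$ has no solution. We also obtain a complete classification for separable spaces.

**Corollary 1.** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $\mu$ be $\sigma$-finite, with $L^2(\mu;\mathbb K)$ separable. All bounded linear rectangular operators on $L^2(\mu;\mathbb K)$ are invertible if and only if $\mathbb K=\mathbb R$ or $\mu$ is purely atomic.*

**Proof.** The real case is Theorem 1. If $\mu$ is purely atomic, the finite-dimensional bands form a directed family with dense union. They are solvable by (2), so Proposition 1(iii) applies.

In the remaining case, replace $\mu$ on its non-atomic part by an equivalent probability measure, multiplying functions by the square root of the corresponding density. Every separable non-atomic probability algebra is isomorphic to that of $[0,1]$ [21, Section 41]. This identifies the non-atomic band with $L^2([0,1];\mathbb C)$ by a unitary operator that preserves moduli. Use $V$ on this band and the identity on its complement. □

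**Remark 3.** Definition 7 of [5] uses the pointwise inequality $\lambda|M(x)-M(y)|\ge|x-y|$. The operator $V$ nearly satisfies it. Indeed, $\int|x|^2\log^+(|Vx|/|x|)\le\|x\|^2$, so Theorem 4(iii) gives

$$\int_{\{\lambda|Vx|<|x|\}}|x|^2\le\frac{16}{\log\lambda}\,\|x\|^2\quad\text{for all }x\text{ and all }\lambda>1 .$$

No linear counterexample can dispense with this exceptional set. To see this, suppose that a bounded linear $T$ on $L^2([0,1];\mathbb C)$ satisfies $\lambda|Tx|\ge|x|$ for all $x$. Fix $x$. Outside one null set, we have $|x-a|\le\lambda|Tx-a\,T1|$ for all $a\in\mathbb Q+i\mathbb Q$, and hence for all $a\in\mathbb C$. Since $|T1|\ge1/\lambda$, we may choose $a=Tx/T1$ at each point. This gives $Tx=(T1)x$, so $T$ is invertible.

## 5. Conclusions

On real Hilbert lattices, rectangularity implies bijectivity for bounded linear operators and for continuous, Gâteaux differentiable mappings. For these mappings, the inclusion of [5] can be solved without a range condition, under the optimal restriction (7). On complex $L^2[0,1]$, rectangularity does not imply surjectivity, even for linear isometries.

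The numerical constants in Theorem 4 have not been optimized. We do not know whether differentiability in Theorem 2 can be replaced by Lipschitz continuity.

## References

1. Lax, P.D.; Milgram, A.N. Parabolic equations. *Ann. Math. Stud.* **1954**, *33*, 167–190.
2. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
3. Li, H.G. A nonlinear inclusion problem involving $(\alpha,\lambda)$-NODM set-valued mappings in ordered Hilbert space. *Appl. Math. Lett.* **2012**, *25*, 1384–1388.
4. Li, H.G.; Pan, X.; Deng, Z.; Wang, C. Solving GNOVI frameworks involving $(\gamma_G,\lambda)$-weak-GRD set-valued mappings in positive Hilbert spaces. *Fixed Point Theory Appl.* **2014**, *2014*, 146.
5. Ahmad, R.; Ali, I.; Husain, S.; Latif, A.; Wen, C.-F. Generalized implicit set-valued variational inclusion problem with ⊕ operation. *Mathematics* **2019**, *7*, 421.
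6. Zarantonello, E.H. The closure of the numerical range contains the spectrum. *Bull. Am. Math. Soc.* **1964**, *70*, 781–787.
7. Saint Raymond, J. A generalization of Lax–Milgram's theorem. *Le Matematiche* **1997**, *52*, 149–157.
8. Fiedler, M.; Pták, V. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.* **1962**, *12*, 382–400.
9. Kannan, M.R.; Sivakumar, K.C. On certain positivity classes of operators. *Numer. Funct. Anal. Optim.* **2016**, *37*, 206–224.
10. Brito, J.M.M.; Lara, F.; Yuan, J. Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm. arXiv:2611.23997.
11. Burkholder, D.L. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* **1984**, *12*, 647–702.
12. Bañuelos, R.; Osękowski, A. Burkholder inequalities for submartingales, Bessel processes and conformal martingales. arXiv:1112.0551.
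13. Meyer-Nieberg, P. *Banach Lattices*; Springer: Berlin, Germany, 1991.
14. Ekeland, I. On the variational principle. *J. Math. Anal. Appl.* **1974**, *47*, 324–353.
15. Borwein, J.M.; Preiss, D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. Am. Math. Soc.* **1987**, *303*, 517–527.
16. Clarke, F.H.; Ledyaev, Y.S.; Stern, R.J.; Wolenski, P.R. *Nonsmooth Analysis and Control Theory*; Springer: New York, NY, USA, 1998.
17. Drivaliaris, D.; Yannakakis, N. Generalizations of the Lax–Milgram theorem. arXiv:0805.4710.
18. Ekeland, I. An inverse function theorem in Fréchet spaces. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **2011**, *28*, 91–105.
19. Nadler, S.B. Multi-valued contraction mappings. *Pac. J. Math.* **1969**, *30*, 475–488.
20. Revuz, D.; Yor, M. *Continuous Martingales and Brownian Motion*, 3rd ed.; Springer: Berlin, Germany, 1999.
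21. Halmos, P.R. *Measure Theory*; Van Nostrand: New York, NY, USA, 1950.
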